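# The Computational Price of Poisoning in Low-Rank plus Sparse Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common design in personalized federated learning gives each client the sum of a shared low-rank matrix and a private sparse matrix. We study how much of the benefit of this structure survives malicious clients. The setting is a $d\times d$ layer observed in Gaussian noise, with shared rank $r$, personal sparsity $s$, and $M\le d^2$ clients of which a fraction $\epsilon$ is malicious. With unlimited computation, the clean error $s+rd/M$ remains attainable up to a logarithm. For polynomial-time learners, the answer depends on what the attackers see. If they do not see the honest messages, a convex program pays an extra $\epsilon d/\sqrt M$, whatever the rank. This is optimal up to $d^{o(1)}$ under the hypergraph planted clique conjecture. If they see everything and $M\ge d$, a semidefinite program pays an extra $\epsilon\min\{d\sqrt{r/M},\,d^2/M\}$, and we prove a matching low-degree lower bound. The two attacks are thus statistically equivalent, while their computational prices differ by a factor of up to $\sqrt r$.

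## 1 Introduction

Federated learning (FL) trains a model on data that stays with the clients (McMahan et al., 2017). Personalized FL lets each client adapt that model. In FedSLR (Huang et al., 2023), the shared part, called the global knowledge representation (GKR), has low rank, and each client adds a sparse correction. A shared layer then has about $rd$ parameters instead of $d^2$, so $M$ clients should learn it with squared error about $rd/M$.

The shared part is also the channel through which a malicious client can harm everyone else. Huang et al. leave the resilience of their formulation to poisoning as future work, and existing theory does not settle it. Efficient robust aggregators treat the layer as an unstructured vector. Even after truncation to rank $r$, their guarantee contains a term $\epsilon d^2/M$, so the number of parameters returns. This leads to the question:

> How many attackers can an efficient learner absorb before the advantage of a low-rank shared component starts to disappear, and how fast does it disappear afterwards?

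Table 1 gives the answer. Write $f=\epsilon M$ for the number of attackers. An *oblivious* attack may know the true models, but not the noise in the honest messages; this covers data poisoning. An *omniscient* attack is the usual Byzantine one.

**Table 1.** Squared error added to the clean rate $s+rd/M$, up to logarithms. In the last row $d\le M\le d^2/r$.

| Learner | Attack | Added error | Below $rd/M$ when | Lower bound |
|---|---|---|---|---|
| Unrestricted | either | none | $f\le M/10$ | unconditional |
| Polynomial time | oblivious | $\epsilon d/\sqrt M$ | $f\lesssim r\sqrt M$ | hypergraph planted clique |
| Polynomial time | omniscient | $\epsilon d\sqrt{r/M}$ | $f\lesssim \sqrt{rM}$ | low degree |

For example, take $M=d$, $r=\sqrt d$, $s=1$ and constant $\epsilon$. The clean error is $d^{1/2}$, and unstructured aggregation guarantees $d$. Our learners achieve $d^{1/2}$ against oblivious attacks and $d^{3/4}$ against omniscient ones.

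Our contributions are as follows.

- We give a defense against oblivious attacks whose cost does not depend on the rank. It rests on two observations. The server can estimate the inner product of every message with the unknown GKR without being able to estimate the GKR itself. Given those numbers, choosing the best weights for the clients is a convex problem.
- We give a defense against omniscient attacks, based on new sum-of-squares certificates for the Schatten norms of a random subspace of matrices. For $M\ge d$, it saves a factor $\sqrt r$ over certifying the operator norm.
- We prove lower bounds for both attacks. The oblivious bound matches for every rank and every polynomial number of clients below $d^2$. The omniscient bound matches for every rank when $M\ge d$.

## 2 Related Work

**Low-rank plus sparse personalization.** Huang et al. (2023) introduce the decomposition and analyze the convergence of FedSLR. Chen et al. (2026) derive statistical rates for a tensor version. Fan et al. (2026) identify the shared part by limiting how many clients personalize each coordinate, and we adopt that condition. None of these results covers malicious clients. Li et al. (2021) advocate personalization as a defense, and Toso et al. (2026) study Byzantine-robust representation learning.

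**Robust aggregation and estimation.** Byzantine-robust aggregation goes back to Blanchard et al. (2017) and Yin et al. (2018). Zhu et al. (2023) obtain optimal unstructured rates using the filter of Diakonikolas et al. (2016). Running that filter over a convex relaxation is an idea from robust sparse estimation (Balakrishnan et al., 2017). Our Lemma 1 is this standard argument, and Theorem 1 is a benchmark in the spirit of Chen et al. (2016).

The closest work on low rank is Li et al. (2023). They solve outlier-robust matrix sensing with a number of samples quadratic in $d$, and give a statistical query lower bound showing that this dependence is needed at rank one. We determine the error below that sample size and its dependence on the rank. Canonne et al. (2023) separate oblivious from adaptive contamination statistically in mean *testing*. Our separation concerns estimation and is purely computational.

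**Certificates and lower bounds.** At rank one, our certificate gives the tensor norm bound of Hopkins et al. (2015). Diakonikolas et al. (2025) use related certificates for robust covariance estimation. Our reduction adapts the Bernoulli rotations of Brennan and Bresler (2020). Hiding a planted signal behind a negative spike is an idea of Bandeira et al. (2020).

## 3 Problem Setup

Throughout, $10\le M\le d^2$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathrm{SVD}_r$ for a best rank-$r$ approximation. We also use the norm
$$\|A\|_{(k)}=\max\{\langle A,U\rangle:\ \operatorname{rank}U\le k,\ \|U\|\le1\},$$
which is the Euclidean norm of the top $k$ singular values of $A$.

**Personalized model.** Client $i$ has a model $\Theta_i\in\mathbb R^{d\times d}$ and holds a local estimate $Y_i$:
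$$\Theta_i=L+S_i,\qquad Y_i=\Theta_i+G_i .$$
Here $\operatorname{rank}L\le r$, each $S_i$ has at most $s\ge1$ nonzero entries, and the $G_i$ have independent $N(0,1)$ entries. This is the law of the local least-squares estimate of a linear layer with whitened inputs and Gaussian label noise, after rescaling. With $n$ local samples of noise variance $\sigma^2$, all squared errors are multiplied by $\sigma^2/n$.

**Attacks.** An attacker replaces the messages $Y_j$ in a set $B$ of at most $f=\epsilon M\le M/10$ clients. The honest set is $H=[M]\setminus B$.

- An *oblivious* attacker knows $L$ and all $S_i$, and may coordinate its messages. It chooses $B$ before the noise is drawn, and its messages are independent of $(G_i)_{i\in H}$.
- An *omniscient* attacker chooses $B$ and its messages after seeing all the $Y_i$.

**Learners.** A learner knows $r,s,f$, receives all $M$ messages, and outputs $\hat\Theta_1,\dots,\hat\Theta_M$. Its error is
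$$\mathrm{Err}=\frac1{|H|}\sum_{i\in H}\|\hat\Theta_i-\Theta_i\|^2 .$$
As is customary, we ignore numerical precision when discussing running time.

**Remark 1.** Our algorithms use one upload and one rank-$r$ broadcast. Our lower bounds also cover interactive protocols, because the attackers can follow any protocol faithfully on their forged matrices.

## 4 Methodology

Like FedSLR, the method first learns the GKR and then fuses a sparse component locally. It uses two subroutines. Put $\lambda=5\sqrt{\log d}$.

**Clipping.** Let $R$ be the entrywise median of the messages. Clip every entry of $Y_i$ to within $2\lambda$ of the corresponding entry of $R$, and call the result $X_i$.

**Filtering.** The input consists of points $x_1,\dots,x_M$, a compact set $\mathcal Q$ of positive semidefinite quadratic forms, and a level $\Gamma$. Start with all weights $w_i=1$ and repeat:

1. Let $\mu$ be the weighted mean, and find $Q\in\mathcal Q$ maximizing $V=\frac1M\sum_iw_iQ(x_i-\mu)$.
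2. If $V\le4\Gamma$, return $(w,\mu)$.
3. Otherwise put $\tau_i=Q(x_i-\mu)$ and multiply each $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$.

Each pass sets a weight to zero, so there are at most $M$ passes. The *dense filter* takes $\mathcal Q$ to be all such forms of trace at most one, in which case step 1 is an eigenvector computation.

**Phase I against oblivious attacks.** Put $\theta=\lambda^2(d/\sqrt M+s)$.

(a) *Make three copies.* For each entry of each message, draw a Gaussian vector in $\mathbb R^3$ with covariance $3I-\mathbf 1\mathbf 1^\top$, and add its coordinates to three copies of the entry. The copies of an honest message have independent noise of variance 3. We rescale them to unit noise and undo the scaling at the end. Clip copies 1 and 2 using the median of copy 0, obtaining $X_i^1$ and $X_i^2$.

(b) *Prune.* Run the dense filter on the $X_i^1$ at level $C(d^2/M+\lambda^2s)$, obtaining $(w,\mu^0)$. Let $J=\{j:w_j\ge1/2\}$. Define the linear map $\mathbf X(A)=(\langle X_j^1-\mu^0,A\rangle)_{j\in J}$.

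(c) *Score.* Run the dense filter on the vectors $\mathbf X(X_i^2)\in\mathbb R^J$ at level $CM\theta^2$. Its mean $\hat b$ estimates $b=\mathbf X(L)$.

(d) *Reweight.* Let $\Omega$ be the set of probability vectors on $J$ with entries at most $1/(M-5f)$, and write $\mu_\omega=\sum_j\omega_jX_j^1$. Solve the convex program
$$\hat\omega\in\arg\min_{\omega\in\Omega}\ \|\mu_\omega\|_{(3r)}^2-2\langle\omega,\hat b\rangle, \tag{1}$$
and return $\hat L=\mathrm{SVD}_r(\mu_{\hat\omega})$.

**Remark 2.** The first term of (1) stops the attackers from inserting a false low-rank signal. The second stops them from cancelling the true one.

**Phase I against omniscient attacks.** Fix an integer $q\ge1$, and let $\bar r=\min\{2r,d\}$. Consider matrix variables $U$ and $\Pi=\Pi^\top$ with the constraints
$$\|U\|^2=1,\qquad \Pi^2=\Pi,\qquad \operatorname{tr}\Pi=\bar r,\qquad \Pi U=U. \tag{2}$$
A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $2q+4$ in these variables. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the constraints (2).

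Let $\mathcal Q_q$ be the set of forms $Q(A)=\tilde{\mathbb E}\langle A,U\rangle^2$. Maximizing over $\mathcal Q_q$ is a semidefinite program of size $d^{O(q)}$. Put
$$\Lambda_q=r^{1-1/q}\,\frac{d\,(d^{1/q}+\sqrt M)}{M}.$$
The server clips the messages, filters them with $\mathcal Q_q$ at level $C_q\lambda^2(\Lambda_q+s)$, and returns $\hat L=\mathrm{SVD}_r(\mu)$.

**Phase II: local fusion.** Client $i$ soft-thresholds its residual entrywise at level $\lambda$:
$$\hat\Theta_i=\hat L+\mathrm{Prox}_{\lambda\|\cdot\|_1}(Y_i-\hat L). \tag{3}$$

## 5 Theoretical Analysis

**Assumption 1 (Diversity).** Every entry is nonzero in at most $M/3$ of the matrices $S_i$.

We assume this throughout. We place no bound on the magnitudes of $L$ or $S_i$, and no incoherence condition on $L$. All proofs are in Appendix A.

**Theorem 1 (Statistical benchmark).** There is a learner that, against every omniscient attack, achieves with probability $1-O(d^{-5})$
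$$\mathrm{Err}\le C\,(s\log d+rd/M).$$
If $s\le d^2/4$, no learner achieves $\mathrm{Err}\le c(s+rd/M)$ with probability $0.9$ on all instances, even with $f=0$.

That learner optimizes over rank-$2r$ matrices by brute force. The next two learners are efficient.

**Theorem 2 (Oblivious attacks).** The learner given by (a)–(d) and (3) runs in polynomial time. Against every oblivious attack it achieves, with probability $1-O(d^{-5})$,
$$\mathrm{Err}\le C\log d\,\Big(s+\frac{rd}M+\frac{\epsilon d}{\sqrt M}\Big).$$

**Theorem 3 (Omniscient attacks).** For every fixed $q\ge1$, the learner based on $\mathcal Q_q$ and (3) runs in polynomial time. Against every omniscient attack it achieves, with probability $1-O(d^{-5})$,
$$\mathrm{Err}\le C_q\log d\,\Big(s+\frac{rd}M+\epsilon\Lambda_q\Big).$$
In particular, if $M\ge d$, the better of $q=1$ and $q=2$ gives
$$\mathrm{Err}\le C\log d\,\Big(s+\frac{rd}M+\epsilon\min\Big\{d\sqrt{\frac rM},\frac{d^2}M\Big\}\Big).$$

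The three upper bounds hold for each honest client individually. For the first computational lower bound we use a standard conjecture (see Luo and Zhang, 2020).

**Assumption 2 (Hypergraph planted clique).** Fix $h\ge3$ and $\eta>0$. No polynomial-time test distinguishes, with the sum of its two error probabilities below $1/2$ for all large $N$, between the following: a uniformly random $h$-uniform hypergraph on $N$ vertices, and the same hypergraph with a clique planted on $\lfloor N^{1/2-\eta}\rfloor$ random vertices.

**Theorem 4 (Optimality for oblivious attacks).** Let Assumption 2 hold. Fix $\gamma\in(0,2)$ and $\delta>0$, and let $M=\lfloor d^\gamma\rfloor$ and $\sqrt M\le f\le M/10$. No polynomial-time learner achieves
$$\mathrm{Err}\le\epsilon d^{1-\delta}/\sqrt M$$
with probability $0.9$ against all oblivious attacks for all large $d$. This holds even when $L$ has rank one and all $S_i$ vanish.

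**Remark 3.** If $f<\sqrt M$, the last term in Theorem 2 is below $rd/M$. Theorems 1, 2 and 4 therefore determine the polynomial-time rate up to $d^{o(1)}$. The hard attack is simple: each attacker reports, with ordinary noise, a negative multiple of the true GKR.

**Theorem 5 (Low-degree optimality for omniscient attacks).** Let $\sqrt M\le f\le M/10$ and $D\ge1$, and put
$$\beta=\min\Big\{\frac12,\ \frac{c\sqrt{rM}}{D^3d}\Big\}.$$
There are two laws $\mathbb P$ and $\mathbb Q$ for the messages. The law $\mathbb Q$ is Gaussian, and $\mathbb P$ arises from an omniscient attack on a random instance with all $S_i=0$. They satisfy:

1. Every polynomial $g$ of degree at most $D$ has $|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le D^{-2}\sqrt{\operatorname{Var}_{\mathbb Q}g}$.
2. Suppose $\beta d^2\ge C(rd+M)$. Any learner that achieves $\mathrm{Err}\le\epsilon\beta d^2/(128M)$ with probability $0.9$ under $\mathbb P$ yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ whose error probabilities sum to at most $0.1+o(1)$.

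**Remark 4.** Take $D=\log^2d$. Up to logarithms, the threshold in part 2 is $\epsilon\min\{d\sqrt{r/M},d^2/M\}$, which matches Theorem 3 for $M\ge d$. If the condition in part 2 fails, the threshold is $O(rd/M+1)$, and Theorem 1 already gives this bound.

Theorem 5 is unconditional. Reading it as hardness for all efficient algorithms uses the low-degree heuristic (Kunisky et al., 2019), which has exceptions (Jia and Vijayaraghavan, 2026). Since $\beta\le1/2$, our instance has Gaussian noise in every direction.

**Remark 5.** These results speak to the choice of architecture. A *sparse* shared component with $k\le d$ nonzero entries has clean error about $k/M$ and conjectured computational barrier $\epsilon k/\sqrt M$ (Brennan and Bresler, 2020). It thus starts to degrade at $\sqrt M$ attackers. A low-rank component withstands $r$ times as many oblivious attackers and, for $M\ge d$, at least $\sqrt r$ times as many omniscient ones.

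Personalization helps as well. Once $s$ exceeds the added error in Table 1, the attack no longer affects the rate.

## 6 Conclusion

In the Gaussian low-rank plus sparse model, poisoning has no statistical cost but, subject to the stated hardness assumptions, it has a computational one. That cost is $\epsilon d/\sqrt M$ for attackers who cannot see the honest messages, and up to $\sqrt r$ times larger for attackers who can. One regime remains open. For omniscient attacks with $M=d^\gamma$ and $\gamma<1$, Theorem 3 with $q=\lceil2/\gamma\rceil$ and Theorem 5 differ by a factor of at most $\sqrt r$, up to logarithms. The semidefinite program is also too large for practical use, and a spectral implementation would be valuable.

## A Missing contents in theoretical analysis

### A.1 Facts

**Fact 1 (Noise).** With probability $1-O(d^{-5})$, every entry of every $G_i$ is at most $\lambda$ in absolute value, and
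$$\Big\|\sum_iz_iG_i\Big\|_{(k)}\le C_0\sqrt{kd+M}\,\|z\|\qquad\text{for all }k\text{ and all }z\in\mathbb R^M. \tag{4}$$

The first claim is a union bound. The second follows from Chevet's inequality and Gaussian concentration (Vershynin, 2018), since $\mathbb E\|G_1\|_{(k)}\le2\sqrt{kd}$. An equivalent form of (4) is $\sum_i\langle G_i,U\rangle^2\le C_0^2(kd+M)$ for all unit $U$ of rank at most $k$. The upper bound proofs work on this event, for each copy of the noise that they use.

**Fact 2 (Clipping).** For honest $i$ we have $X_i=L+G_i+E_i$, where $E_i$ has at most $s$ nonzero entries, each at most $4\lambda$ in absolute value. The mean $\bar X_I$ over any set $I$ of at least $M/2$ honest clients satisfies
$$\|\bar X_I-L\|_{(k)}^2\le C(kd/M+\lambda^2s). \tag{5}$$

At each entry, more than half of the messages are honest and not personalized, so $R$ is within $\lambda$ of $L$. Clipping therefore leaves those messages unchanged at that entry. It leaves every other message within $3\lambda$ of $L$. This gives the decomposition. Then (5) follows from (4) with $z=\mathbf 1_I/|I|$ and from $\|E_i\|^2\le16\lambda^2s$.

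**Fact 3 (Truncation).** If $\hat L=\mathrm{SVD}_r(A)$, then $\|\hat L-L\|\le2\|A-L\|_{(2r)}$.

Indeed, expanding $\|A-\hat L\|^2\le\|A-L\|^2$ gives $\|\hat L-L\|^2\le2\langle A-L,\hat L-L\rangle$.

**Fact 4 (Local fusion).** For honest $i$, the estimate (3) satisfies $\|\hat\Theta_i-\Theta_i\|^2\le\|\hat L-L\|^2+4\lambda^2s$.

Every entry of $\hat\Theta_i$ is within $\lambda$ of $Y_i$, hence within $2\lambda$ of $\Theta_i$. We use this on the support of $S_i$. Off the support, $Y_i$ is within $\lambda$ of $L$. So each such entry of $\hat\Theta_i$ lies between the corresponding entries of $\hat L$ and $L$.

### A.2 Missing proof of Theorem 1

#### A.2.1 Key lemmas

**Lemma 1 (Filter).** Let $|H|\ge M-f$, and let $\bar x_H$ be the mean of the points in $H$. Suppose there is a point $x_*$ with $\frac1M\sum_{i\in H}Q(x_i-x_*)\le\Gamma$ for all $Q\in\mathcal Q$. Then the output of the filter satisfies, for all $Q\in\mathcal Q$,
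$$\sum_i(1-w_i)\le2f,\qquad \frac1M\sum_iw_iQ(x_i-\mu)\le4\Gamma,\qquad Q(\mu-\bar x_H)\le C\epsilon\Gamma .$$

*Proof.* We show that $H$ never loses more weight than its complement $B$. Assume this holds so far. The total weights of the two sets then satisfy $W_H\ge0.8M$ and $W_B\le f$.

Let $\mu_H$ be the weighted mean over $H$. Since $W_H(\mu_H-\mu)=-\sum_Bw_i(x_i-\mu)$, Cauchy–Schwarz gives
$$W_H^2\,Q(\mu_H-\mu)\le f\,MV\qquad\text{for all }Q\in\mathcal Q. \tag{6}$$
If $V>4\Gamma$, then for the maximizing $Q$,
$$\sum_Hw_i\tau_i=\sum_Hw_iQ(x_i-\mu_H)+W_HQ(\mu_H-\mu)\le M\Gamma+\frac{MV}8\le\frac{MV}2 .$$
So the update removes at least as much weight from $B$ as from $H$. This proves the invariant and the first claim. The second claim is the stopping rule.

At termination, (6) gives $Q(\mu_H-\mu)\le C\epsilon\Gamma$. Also $W_H(\mu_H-\bar x_H)=-\sum_H(1-w_i)(x_i-\bar x_H)$ and $\sum_H(1-w_i)^2\le f$. Cauchy–Schwarz gives $Q(\mu_H-\bar x_H)\le C\epsilon\Gamma$, and the third claim follows. ∎

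**Lemma 2 (From a certificate to a learner).** Suppose the forms in $\mathcal Q$ have trace at most one and include $\langle\cdot,U\rangle^2$ for every unit $U$ of rank at most $2r$. Suppose also that $\frac1M\sum_{i=1}^MQ(G_i)\le\Gamma_0$ for all $Q\in\mathcal Q$. Clip, filter at level $\Gamma=2\Gamma_0+32\lambda^2s$, truncate, and apply (3). Against any omniscient attack,
$$\mathrm{Err}\le C(\lambda^2s+rd/M+\epsilon\Gamma_0).$$

*Proof.* By Fact 2, $Q(X_i-L)\le2Q(G_i)+32\lambda^2s$ for honest $i$. Lemma 1 therefore applies with $x_*=L$ and gives $\|\mu-\bar X_H\|_{(2r)}^2\le C\epsilon\Gamma$. Combine this with (5), Fact 3 and Fact 4. ∎

#### A.2.2 Formal proof

For the upper bound, let $\mathcal Q$ consist of the forms $\langle\cdot,U\rangle^2$ in Lemma 2. By (4) we may take $\Gamma_0=C(rd/M+1)$.

For the lower bound, recall that estimating an unrestricted Gaussian mean in $\mathbb R^k$ with noise variance $\sigma^2$ incurs squared error at least $ck\sigma^2$ with probability at least $1/2$, in the worst case. We use two submodels.

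First, take all $S_i=0$ and let $L$ be supported on $r$ fixed rows. Averaging the outputs and using convexity gives the bound $c\,rd/M$.

Second, take $L=0$, and assign the clients evenly to four disjoint supports of size $s$. Assumption 1 holds. Estimating all the $S_i$ is a problem of dimension $Ms$ with unit noise, which gives the bound $cs$. ∎

### A.3 Missing proof of Theorem 2

**Proof sketch.** The map $\mathbf X$ is independent of the honest noise in copy 2. Estimating $\mathbf X(L)$ is therefore a robust mean problem in only $M$ dimensions, which $M$ clients can solve. With exact scores, the objective of (1) would equal the error of $\mu_\omega$ up to an additive constant and a change of rank.

#### A.3.1 Key lemmas

**Lemma 3 (Scores).** With probability $1-O(d^{-5})$, we have $|J|\ge M-4f$ and
$$\hat b-b=e+e',\qquad \|e\|_\infty\le C\theta,\qquad \|e'\|^2\le C\epsilon M\theta^2 .$$

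*Proof.* By Fact 2 and (4) with $k=d$, Lemma 1 applies in step (b) with $x_*=L$. It gives $|J|\ge M-4f$ and
$$\|\mathbf X\|_{\rm op}^2\le C(d^2+M\lambda^2s).$$
Because of clipping, every entry of $X_j^1-\mu^0$ is at most $4\lambda$ in absolute value.

For honest $i$, write
$$\mathbf X(X_i^2)=b+\mathbf X(G_i^2)+\mathbf X(E_i^2).$$
The last term has entries at most $16\lambda^2s\le16\theta$ in absolute value.

The map $\mathbf X$ is a function of copies 0 and 1. Since the attack is oblivious, $\mathbf X$ is independent of $(G_i^2)_{i\in H}$. Condition on $\mathbf X$. The following two bounds hold with probability $1-O(d^{-5})$.

- The map $\mathbf X$ has rank at most $M$. The norm bound for a Gaussian matrix with at most $M$ rows and columns gives
$$\Big\|\frac1M\sum_H\mathbf X(G_i^2)\mathbf X(G_i^2)^\top\Big\|_{\rm op}\le\frac{(2\sqrt M+\lambda)^2}M\|\mathbf X\|_{\rm op}^2\le CM\theta^2 .$$
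- Each coordinate of $\frac1{|H|}\sum_H\mathbf X(G_i^2)$ is Gaussian with standard deviation at most $4\lambda d/\sqrt{|H|}$. So all coordinates are at most $C\theta$ in absolute value.

Let $\bar b$ be the mean of $\mathbf X(X_i^2)$ over $H$. The second bound gives $\|\bar b-b\|_\infty\le C\theta$. The first bound, together with $\|\mathbf X(E_i^2)\|^2\le256M\theta^2$, shows that Lemma 1 applies in step (c) with $x_*=b$. Hence $\|\hat b-\bar b\|^2\le C\epsilon M\theta^2$. Take $e=\bar b-b$ and $e'=\hat b-\bar b$. ∎

**Lemma 4 (A convex surrogate for the error).** Let $\Phi(A)=\|A\|_{(3r)}^2-2\langle A,L\rangle+\|L\|^2$. Then
$$\|A-L\|_{(2r)}^2\le\Phi(A)\le\|A-L\|_{(4r)}^2 .$$

*Proof.* For every $k$ we have $\|A\|_{(k)}^2=\max_{\operatorname{rank}Z\le k}\{2\langle A,Z\rangle-\|Z\|^2\}$. Therefore
$$\Phi(A)=\max_{\operatorname{rank}Z\le3r}\big\{2\langle A-L,Z-L\rangle-\|Z-L\|^2\big\}.$$
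The differences $Z-L$ include every matrix of rank at most $2r$, and each of them has rank at most $4r$. ∎

#### A.3.2 Formal proof

Since $|H\cap J|\ge M-5f\ge M/2$, the uniform distribution $\omega^*$ on $H\cap J$ belongs to $\Omega$.

Every $\omega\in\Omega$ falls short of the constant vector $1/(M-5f)$ by a total mass of at most $5f/(M-5f)\le10\epsilon$. Consequently
$$\|\hat\omega-\omega^*\|_1\le20\epsilon,\qquad\|\hat\omega-\omega^*\|_\infty\le2/M,\qquad\|\hat\omega-\omega^*\|^2\le40\epsilon/M .$$

We have $\langle\mu_\omega,L\rangle=\langle\omega,b\rangle+\langle\mu^0,L\rangle$. So the objective of (1) equals $\Phi(\mu_\omega)-2\langle\omega,\hat b-b\rangle$ plus a constant. By the optimality of $\hat\omega$ and Lemma 3,
$$\Phi(\mu_{\hat\omega})\le\Phi(\mu_{\omega^*})+2\langle\hat\omega-\omega^*,e+e'\rangle\le\Phi(\mu_{\omega^*})+C\epsilon\theta .$$
Lemma 4 and (5) now give
$$\|\mu_{\hat\omega}-L\|_{(2r)}^2\le C\big(rd/M+\lambda^2s+\epsilon\theta\big).$$
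Facts 3 and 4 yield the error bound. The objective of (1) is convex, and one SVD gives its value and a subgradient, so the running time is polynomial. ∎

### A.4 Missing proof of Theorem 3

**Proof sketch.** We certify that no combination $\sum_iz_iG_i$ has a large Schatten-$2q$ norm. A version of Hölder's inequality for pseudo-expectations then bounds $\sum_iQ(G_i)$ on $\mathcal Q_q$, and Lemma 2 applies.

#### A.4.1 Key lemmas

We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; see also Bandeira et al., 2025). Let $g^1,\dots,g^u$ be independent standard Gaussian vectors, and let
$$\mathcal A=\sum_\alpha g^1_{\alpha_1}\cdots g^u_{\alpha_u}A_\alpha$$
for fixed matrices $A_\alpha$. A *flattening* is a matrix formed from all the entries of the $A_\alpha$ by attaching each index $\alpha_e$ either to the row index or to the column index. If all dimensions are at most $N$ and $t\ge\max\{2,\log N\}$, then
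$$(\mathbb E\|\mathcal A\|_{\rm op}^t)^{1/t}\le C_u\,t^{u/2}\max_{\text{flattenings }F}\|F\|_{\rm op}. \tag{7}$$

**Lemma 5 (Schatten certificate).** Write $Z=\sum_iz_iG_i$ and
$$K=C_q\big(d^{q+1}+(d\sqrt M\log d)^q\big).$$
With probability $1-O(d^{-5})$, the polynomial $K\|z\|^{2q}-\operatorname{tr}(ZZ^\top)^q$ is a sum of squares in $z$.

*Proof.* **Wick expansion.** View $\operatorname{tr}(ZZ^\top)^q$ as a sum over labelings of a cycle with $2q$ edges. The vertices are alternately row and column indices, and each edge carries an entry of $Z$.

Wick's formula (Janson, 1997, Chapter 3) expresses this as a sum over partial matchings of the edges. Each matched pair contributes $\|z\|^2$, identifies its two row vertices, and identifies its two column vertices. The unmatched edges form a Wick product.

Fix a matching with $q-k$ pairs. After the identifications, each vertex meets zero or two unmatched edges. The $2k$ unmatched edges therefore form disjoint cycles, which have even length because they alternate between rows and columns. Each of the $\ell$ remaining vertices contributes a factor $d$.

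The identified graph is connected. If $k=0$, it has $q$ edges, so $\ell\le q+1$. If $k\ge1$, merge all vertices on unmatched edges into one. The resulting $\ell+1$ vertices are connected by $q-k$ edges, so $\ell\le q-k$.

**Decoupling.** Suppose $k\ge1$. Color the unmatched edges alternately *left* and *right* along each cycle. Give each such edge $e$ an independent copy $g^e$ of the array $G=(G_1,\dots,G_M)$.

Let $\mathcal A$ be the $M^k\times M^k$ matrix whose rows are indexed by $(i_e)_{e\text{ left}}$ and whose columns are indexed by $(i_e)_{e\text{ right}}$. Its entries are
$$\sum_{\text{vertex labelings}}\ \prod_e\,(g^e_{i_e})_{\operatorname{row}(e),\operatorname{col}(e)} .$$

Couple the copies so that $G=(2k)^{-1/2}\sum_eg^e$. Given $G$, each copy has mean $G/\sqrt{2k}$, and distinct copies have cross-covariance $-I/(2k)$. Hence $\mathcal B=(2k)^k\,\mathbb E[\mathcal A\mid G]$ is the corresponding matrix of Wick products. The term belonging to our matching is
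$$d^\ell\,\|z\|^{2(q-k)}\,\langle z^{\otimes k},\mathcal B\,z^{\otimes k}\rangle. \tag{8}$$

**Flattenings.** Consider a flattening of $\mathcal A$. Call a variable, meaning an index $i_e$ or a vertex label, *shared* if it occurs in both the row index and the column index. After zero rows and columns are deleted, the flattening is a direct sum of all-ones blocks, one for each value of the shared variables. Its norm is therefore the square root of the product of the ranges of the unshared variables.

Say that $j$ edges are attached to their own side, meaning left to rows and right to columns. Exactly these $j$ indices $i_e$ are unshared. A vertex is unshared when both of its edges are attached to the same side. Those edges have opposite colors, so exactly one of them is then on its own side. There are at most $2\min\{j,2k-j\}$ such vertices. As $M\le d^2$, the norm is at most
$$M^{j/2}d^{\min\{j,2k-j\}}\le(d\sqrt M)^k .$$

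**Conclusion.** Apply (7) with $t=C_q\log d$, followed by Jensen's and Markov's inequalities. With probability $1-O(d^{-5})$, every matching has
$$\|\mathcal B\|_{\rm op}\le C_q(d\sqrt M\log d)^k .$$
The polynomial $\|\mathcal B\|_{\rm op}\|z\|^{2k}-\langle z^{\otimes k},\mathcal Bz^{\otimes k}\rangle$ is a sum of squares. Using $\ell\le q-k$, we see that $C_q(d\sqrt M\log d)^q\|z\|^{2q}$ minus (8) is a sum of squares. The terms with $k=0$ equal $d^\ell\|z\|^{2q}$ with $\ell\le q+1$. Summing over the matchings proves the lemma. ∎

**Lemma 6 (Hölder's inequality for the relaxation).** On the event of Lemma 5, every $Q\in\mathcal Q_q$ satisfies
$$\sum_iQ(G_i)\le\bar r^{\,1-1/q}K^{1/q}.$$

*Proof.* Substitute $z_i=\langle G_i,U\rangle$ and put $v=\|z\|^2$. Then $\langle U,Z\rangle=v$ and $\sum_iQ(G_i)=\tilde{\mathbb E}v$. We may assume $\tilde{\mathbb E}v>0$.

Define $F_0=\Pi$, $F_1=Z^\top\Pi$, $F_2=ZZ^\top\Pi$, and so on, multiplying on the left alternately by $Z^\top$ and $Z$. These matrices satisfy $\langle F_{j-1},F_{j+1}\rangle=\|F_j\|^2$. For $0\le j\le q$, let
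$$n_j=\tilde{\mathbb E}\big[v^{q-j}\|F_j\|^2\big].$$
Since $v$ is a sum of squares, for $1\le j<q$ and every real $t$,
$$0\le\tilde{\mathbb E}\big[v^{q-j-1}\|t\,vF_{j-1}-F_{j+1}\|^2\big]=t^2n_{j-1}-2tn_j+n_{j+1}.$$
So the sequence $n_j$ is log-convex, and $n_1^q\le n_0^{q-1}n_q$. In the same way, $\tilde{\mathbb E}[v^{j-1}(t-v)^2]\ge0$ shows that $\tilde{\mathbb E}v^j$ is log-convex. Hence $\tilde{\mathbb E}v^{q+1}\ge\tilde{\mathbb E}v\cdot\tilde{\mathbb E}v^q>0$.

The constraints (2) give three further relations.

- Since $\|\Pi\|^2=\operatorname{tr}\Pi$, we have $n_0=\bar r\,\tilde{\mathbb E}v^q$.
- Write $F_q=P\Pi$, where $\|P\|^2=\operatorname{tr}(ZZ^\top)^q$. Modulo (2), $\|P\|^2-\|P\Pi\|^2=\|P(I-\Pi)\|^2$. Lemma 5 then gives $n_q\le K\,\tilde{\mathbb E}v^q$.
- The polynomial $\|U\|^2\|\Pi Z\|^2-\langle U,\Pi Z\rangle^2$ is a sum of squares, and modulo (2) it equals $\|F_1\|^2-v^2$. Hence $n_1\ge\tilde{\mathbb E}v^{q+1}$.

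All polynomials used have degree at most $2q+4$. Combining the inequalities,
$$\tilde{\mathbb E}v\cdot\tilde{\mathbb E}v^q\le n_1\le\bar r^{\,1-1/q}K^{1/q}\,\tilde{\mathbb E}v^q .$$
Dividing by $\tilde{\mathbb E}v^q$ proves the lemma. ∎

#### A.4.2 Formal proof

The forms in $\mathcal Q_q$ are positive semidefinite with trace $\tilde{\mathbb E}\|U\|^2=1$. Every unit $U$ of rank at most $2r$ extends to a solution of (2), so $\langle\cdot,U\rangle^2\in\mathcal Q_q$. By Lemma 6, Lemma 2 applies with $\Gamma_0=C_q\Lambda_q\log d$.

Finally, $\Lambda_1\le2d^2/M$. If $M\ge d$, then also $\Lambda_2\le2d\sqrt{r/M}$. ∎

### A.5 Missing proof of Theorem 4

**Proof sketch.** We reshape the hypergraph into $M$ matrices and mix them with a centered sparse matrix. Most of the outputs then share one rank-one mean. Any accurate estimate of that mean exposes the clique.

#### A.5.1 Key lemmas

For a matrix $A$, let $U_A$ be $\mathrm{SVD}_r(A)$ normalized to unit norm, with $U_0=0$. Let $\bar Y$ be the mean of the messages, and set
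$$T(A)=\sum_i\langle Y_i-\bar Y,U_A\rangle^2 .$$

**Lemma 7 (Verification).** Let $Y_i=a_iW+N_i$, where $\operatorname{rank}W\le r$. Suppose that, independently for each entry, the noise across clients is centered Gaussian with a covariance $\Sigma$ satisfying $z^\top\Sigma z\le\|z\|^2$ for all $z\perp\mathbf 1$. Let $\bar a$ be the mean of the $a_i$. With probability $1-o(1)$:

1. If $W=0$, then $T(A)\le C_0^2(rd+M)$ for all $A$.
2. If $\|a-\bar a\mathbf 1\|\,\|W\|\ge5C_0\sqrt{rd+M}$, then $T(A)>C_0^2(rd+M)$ whenever $\|A-L\|\le\|L\|/8$ for some nonzero multiple $L$ of $W$.

*Proof.* The centered noise is the image of standard Gaussian noise under a contraction acting on the client index. It therefore satisfies (4), which gives part 1.

In part 2, Fact 3 gives $\|\mathrm{SVD}_r(A)-L\|\le\|L\|/4$, so $|\langle W,U_A\rangle|\ge\|W\|/2$. By the triangle inequality,
$$\sqrt{T(A)}\ge\tfrac12\|a-\bar a\mathbf 1\|\,\|W\|-C_0\sqrt{rd+M},$$
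which exceeds $C_0\sqrt{rd+M}$. ∎

This turns a learner into a test: run it for its allotted time, and accept if $\max_iT(\hat\Theta_i)>C_0^2(rd+M)$. If $\mathrm{Err}\le\|L\|^2/64$, some output meets the condition in part 2.

We also use the rejection kernel of Brennan et al. (2018). For each $m$, there is a $\mathrm{poly}(m)$-time randomized map that sends the bit 1 to $N(\nu,1)$ and a fair bit to $N(0,1)$, each up to total variation $O(m^{-3})$. Here $\nu=c/\sqrt{\log m}$.

#### A.5.2 Formal proof

We may assume $\delta<\min\{\gamma,2-\gamma\}$. Choose a large integer $\alpha$ and a small $\eta>0$. Put $\alpha'=\lfloor\gamma\alpha\rfloor$ and $h=2\alpha+\alpha'$. Implicit constants in this proof may depend on these choices.

**Reshaping.** Given a hypergraph on $N$ vertices, fix $h$ disjoint vertex sets of size $n=\lfloor N/h\rfloor$, and set $d=n^\alpha$. Keep the hyperedge indicators that have one vertex in each set, and apply the rejection kernel with $m=n^h$. Group the modes to form an $n^{\alpha'}\times d\times d$ array. Note that $n^{\alpha'}\le M$.

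Up to total variation $o(1)$, the array is standard Gaussian in the null case. In the planted case it is standard Gaussian plus $x\otimes W$, where $W=\nu uv^\top$ and $x,u,v$ are zero-one vectors. With probability $1-o(1)$,
$$\|u\|^2\asymp\|v\|^2\asymp d^{1/2-\eta},\qquad \|x\|^2=(1+o(1))k,\qquad k:=(N^{1/2-\eta}/h)^{\alpha'} .$$

**Mixing.** Let $P$ be an $M\times n^{\alpha'}$ matrix of independent Bernoulli$(p)$ entries, where $p=\epsilon/(2k)$. Since $f\ge\sqrt M$, the quantity $pM=f/(2k)$ is at least a positive power of $d$. By the matrix Bernstein inequality, with probability $1-o(1)$,
$$P'=(P-p\mathbf 1\mathbf 1^\top)/\kappa\quad\text{has }\|P'\|_{\rm op}\le1,\qquad\text{where }\kappa=C\sqrt{pM\log M}.$$
Apply $P'$ to the first mode, and add independent Gaussian noise with covariance $I-P'P'^\top$ along that mode.

The null case now yields pure noise. The planted case yields
$$Y_i=a_iW+G_i,\qquad a_i=\frac{(Px)_i-p\|x\|^2}\kappa,$$
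with independent standard Gaussian $G_i$.

**The resulting attack.** Let $B=\{i:(Px)_i\ge1\}$. Each client lies in $B$ independently, with probability between $\epsilon/3$ and $0.6\epsilon$. So $f/4\le|B|\le f$ with probability $1-o(1)$.

All other clients have the common mean $L=-(p\|x\|^2/\kappa)W$. The messages thus form an oblivious attack on a rank-one instance. Put $\mathcal E=k\,d^{1-2\eta}/\log^2d$. Then
$$\|L\|^2\asymp\frac{p^2k^2}{\kappa^2}\|W\|^2\asymp\frac{\epsilon\,\mathcal E}M,\qquad \|a-\bar a\mathbf 1\|^2\|W\|^2\gtrsim\frac f{\kappa^2}\|W\|^2\asymp\mathcal E .$$
The second bound holds because each $a_j$ with $j\in B$ exceeds the honest value by at least $1/\kappa$.

For $\alpha$ large and $\eta$ small, $\mathcal E\ge d^{1-\delta/2}\sqrt M$. This is much larger than $d+M$, by our restriction on $\delta$.

A learner as in the theorem would have $\mathrm{Err}\le\|L\|^2/64$ with probability $0.9-o(1)$. Lemma 7 with rank one then gives a polynomial-time test whose errors sum to at most $0.1+o(1)$. This contradicts Assumption 2. ∎

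### A.6 Missing proof of Theorem 5

**Proof sketch.** The attackers cancel the GKR in the average. They also correlate their noise with the honest noise, so that all second moments agree with those of a model with no low-rank component. The first moments that differ have order four, and they are smaller by a factor $1/r$.

**Construction.** Choose $B$ uniformly among the sets of size $f$, and put
$$\tau^2=\frac{\beta f}{M(M-f)},\qquad a=\tau\Big(\mathbf 1-\frac1\epsilon\mathbf 1_B\Big).$$
Then $a\perp\mathbf 1$ and $\|a\|^2=\beta$. Let $W=r^{-1/2}\sum_{t=1}^ru_tv_t^\top$, where the $u_t,v_t\in\mathbb R^d$ are independent standard Gaussian vectors. In both laws below, the noise is independent across entries and is specified by its covariance across clients.

- Under $\mathbb Q$, the messages are centered Gaussian with covariance $I+\tau^2\mathbf 1\mathbf 1^\top$.
- Under $\mathbb P$, we have $Y_i=a_iW+N_i$, with noise covariance $\Sigma=I+\tau^2\mathbf 1\mathbf 1^\top-aa^\top$. This matrix is positive definite because $\beta\le1/2$.

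On $H$ we have $a_i=\tau$, so the $H\times H$ block of $\Sigma$ is the identity. The honest messages therefore follow our model, with $L=\tau W$. An omniscient attacker realizes $\mathbb P$ by sampling its messages from their conditional law given the honest ones.

#### A.6.1 Key lemmas

**Lemma 8 (Moments of the signal).** Near $\Xi=0$,
$$\phi(\Xi):=\mathbb E\exp\big(\langle\Xi,W\rangle-\|\Xi\|^2/2\big)=1+\sum_{k\ge4}\langle T_k,\Xi^{\otimes k}\rangle,$$
for tensors $T_k$ with $\|T_k\|^2\le(d/\sqrt r)^k$.

*Proof.* Gaussian integration gives $\mathbb E\exp\langle\Xi,W\rangle=\det(I-\Xi^\top\Xi/r)^{-r/2}$. Hence
$$\phi(\Xi)=\exp\Big(\sum_{j\ge2}\frac{\operatorname{tr}(\Xi^\top\Xi)^j}{2j\,r^{j-1}}\Big).$$
The degree-$k$ part is a combination of products $\prod_l\operatorname{tr}(\Xi^\top\Xi)^{j_l}$, with all $j_l\ge2$ and $\sum_l2j_l=k$.

Each such product is represented by a zero-one tensor with $d^k$ ones. It carries the factor $\prod_lr^{1-j_l}\le r^{-k/4}$. The remaining numerical coefficients sum to at most the coefficient of $y^{k/2}$ in $\exp(\sum_{j\ge1}y^j/2j)=(1-y)^{-1/2}$, which is at most one. The triangle inequality gives $\|T_k\|\le r^{-k/4}d^{k/2}$. ∎

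#### A.6.2 Formal proof

**Part 1.** Apply $(I+\tau^2\mathbf 1\mathbf 1^\top)^{-1/2}$ to the client index. This map preserves degrees and fixes $a$. It turns $\mathbb Q$ into the standard Gaussian law, and it changes the noise covariance under $\mathbb P$ to $I-aa^\top$.

Let $h_\alpha$ be the orthonormal Hermite basis. By Cauchy–Schwarz, it suffices to prove
$$\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2\le D^{-4}.$$
The Hermite generating function, in the variables $\Xi=(\Xi_1,\dots,\Xi_M)$, is
$$\sum_\alpha\frac{\Xi^\alpha}{\sqrt{\alpha!}}\,\mathbb E_{\mathbb P}h_\alpha=\mathbb E_{\mathbb P}\exp\big(\langle\Xi,Y\rangle-\|\Xi\|^2/2\big)=\mathbb E_a\,\phi\Big(\sum_ia_i\Xi_i\Big).$$
Its degree-$k$ part is represented by the tensor $\mathbb E[a^{\otimes k}]\otimes T_k$. Symmetrization does not increase the norm. So, with $a'$ an independent copy of $a$,
$$\sum_{|\alpha|=k}(\mathbb E_{\mathbb P}h_\alpha)^2\le k!\ \mathbb E\langle a,a'\rangle^k\ \|T_k\|^2 .$$

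A direct computation gives
$$\langle a,a'\rangle=\beta\,\frac{|B\cap B'|-\epsilon f}{f(1-\epsilon)} .$$
The variable $|B\cap B'|$ is hypergeometric with mean $\epsilon f$. By Bernstein's inequality for sampling without replacement, its centered $L^k$ norm is at most $C(\sqrt{k\epsilon f}+k)$. Since $f\ge\sqrt M$, we obtain $\mathbb E\langle a,a'\rangle^k\le(Ck\beta/\sqrt M)^k$. Lemma 8 now gives
$$\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2\le\sum_{4\le k\le D}\Big(\frac{Ck^2\beta d}{\sqrt{rM}}\Big)^k\le D^{-4},$$
provided the constant $c$ in the definition of $\beta$ is small enough.

**Part 2.** Both laws satisfy the noise condition of Lemma 7, and $\mathbb Q$ corresponds to the case $W=0$. Under $\mathbb P$, we have $\mathbb E\|W\|^2=d^2$ and $\operatorname{Var}\|W\|^2=O(d^3)$, so $\|W\|^2\ge d^2/2$ with probability $1-o(1)$. On that event,
$$\|a\|^2\|W\|^2\ge\frac{\beta d^2}2,\qquad\|L\|^2=\tau^2\|W\|^2\ge\frac{\epsilon\beta d^2}{2M}.$$
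Since $\bar a=0$ and $\beta d^2\ge C(rd+M)$, the first inequality verifies the signal condition of Lemma 7. The second shows that the assumed learner has $\mathrm{Err}\le\|L\|^2/64$. The test of Section A.5.1 therefore has the stated error. ∎
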